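\documentclass[11pt,leqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{rems}[equation]{Remarks}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\allowdisplaybreaks

\title{Multivariate and Nonuniform Edgeworth Expansions\\ for Linear Rank Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schneller's Edgeworth expansion for general linear rank statistics is extended to vector-valued statistics and to every order, with a remainder that decays polynomially in the tails. The smoothness condition involved is necessary as well as sufficient. For regions bounded by a nondegenerate quadric in dimension at least five, no smoothness condition is needed: the first-order expansion holds for every score matrix, with the fourth Lyapunov ratio as remainder. The dimension five, the remainder and its rate of decay are best possible. This gives the rate $n^{-1}$ for the chi-square approximation of $k$-sample rank statistics with $k\ge6$ and of Pearson's statistic in contingency tables with at least five degrees of freedom. We also obtain a nonuniform version of Bolthausen's theorem, and nonuniform expansions over convex sets under van Zwet's conditions.
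\end{abstract}

\section{Introduction}\label{sec1}

Fix $d\ge1$ and $n\ge2$, and consider an $n\times n$ matrix $A=(a_{ij})$ whose entries are vectors in $\R^d$. Subtracting from $a_{ij}$ its row mean and its column mean and adding the overall mean, we get vectors $\breve a_{ij}$. Put
\[
\Sigma_A=\frac1{n-1}\sum_{i,j}\breve a_{ij}\breve a_{ij}^{\top},\qquad
\hat a_{ij}=\Sigma_A^{-1/2}\breve a_{ij},\qquad
L_k=\frac1n\sum_{i,j}|\hat a_{ij}|^k ,
\]
where $\Sigma_A$ is always assumed to be nonsingular. For a uniform random permutation $\pi$ of $\{1,\dots,n\}$, the linear rank statistic
\[
T=\sum_i\hat a_{i\pi(i)}
\]
has mean zero and identity covariance matrix. We write $\mu$ for its law, $\Phi$ for the standard normal law and, if $d=1$, $F$ for the distribution function of $T$.

The central limit theorem for $T$ goes back to \citet{Hoe}. The error of the normal approximation was shown to be $O(L_3)$ by \citet{Bol} for $d=1$, and by \citet{BoG} for convex sets in $\R^d$. Expansions were first found for special matrices: by \citet{BvZ} and \citet{Rob78} for two samples, by \citet{Rob80} for several samples, by \citet{BaS} for sampling from a finite population, and by \citet{Does} for simple linear rank statistics. General matrices with $d=1$ were treated by \citet{Sch89}; we quote from the consolidated version, \citet{Sch26}. His main result, Theorem 2.4, assumes that
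\begin{equation}\label{schcond}
|F(x+2y)-2F(x+y)+F(x)|\le C_1(L_4+y^2)\qquad(x\in\R,\ 0\le y\le L_4^{1/2}),
\end{equation}
and that the same holds after up to eight rows and columns of $(\hat a_{ij})$ have been deleted. It concludes that the first-order expansion $e_{1,A}$ satisfies
\begin{equation}\label{schthm}
\sup_x|F(x)-e_{1,A}(x)|\le K(C_1+1)L_4 .
\end{equation}
Typically $L_4$ is of order $n^{-1}$. The second order is proved in \citet{Sch25}. Schneller verifies his hypotheses for product matrices under the conditions of \citet{vZ}, at the cost of factors $(\log n)^2$ and $n^\epsilon$. Among later contributions, \citet{Roos20} proves Bolthausen's bound by characteristic functions, and \citet{LLL} obtain a skewness correction for moderate deviations when the entries are bounded.

We improve (\ref{schthm}) in three respects. First, it is extended to every dimension and every order. Second, the remainder is made nonuniform: in the situation of (\ref{schthm}) it becomes $L_4(1+|x|)^{-4}$, under a correspondingly weighted condition which is also necessary (Theorem \ref{thsets}). No bound on the entries and no condition on submatrices is required. Third, and this is our main point, the smoothness condition disappears altogether for the regions used by quadratic rank tests, as soon as $d\ge5$ (Theorem \ref{thquad}). A special case is
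\begin{equation}\label{chisq}
\bigl|P(|T|^2\le r)-P(\chi^2_d\le r)\bigr|\le\frac{K(d)\,L_4}{1+r^2}
\qquad\text{for every $A$ and every $r$, if $d\ge5$.}
\end{equation}
For $d\le4$ this is false, even without the denominator.

For sums of i.i.d.\ vectors the uniform analogue of (\ref{chisq}) has a long history. \citet{Ess} obtained the rate $n^{-d/(d+1)}$, \citet{BeG} the rate $n^{-1}$ for $d\ge9$, and \citet{GZ} the rate $n^{-1}$ for $d\ge5$. Nonuniform bounds for independent summands are presented in \citet{Pet} and \citet{BR}. We know of no earlier bound of the form (\ref{chisq}), with or without the denominator, for general linear rank statistics.

The results are stated in Section \ref{sec2}. Instead of Stein's method we use a theorem of \citet{Bar} on the zeros of the permanent. It leads in Section \ref{sec3} to a basic equation for the Laplace transform of $T$, from which Theorems \ref{thfun} and \ref{thsets} are derived in Section \ref{sec4}. The idea that a zero-free region controls cumulants is well known; see, e.g., \citet{LPRS}. Section \ref{sec5} proves Theorem \ref{thquad}. There we condition $T$ to be a sum of vectors with random signs, and follow \citet{BeG} and \citet{GZ} in passing to theta series. Our vectors are not identically distributed and may have very different lengths; Lemma \ref{lemframe} overcomes this. Convex sets are treated in Section \ref{sec6}, and Section \ref{sec7} shows that (\ref{chisq}) is sharp.

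\section{The results}\label{sec2}

Let the integer $s\ge0$ be the order of the expansion, and put
\[
m=s+1,\qquad p=s+3,\qquad h=\min\{1,L_p^{1/m}\}.
\]
In Schneller's notation $L_4=D_A^2$ and $L_5=E_A^3$. Since $L_2=d(n-1)/n$, H\"older's inequality gives
\begin{equation}\label{lyap}
L_{k+2}\le d\,L_p^{k/m}\quad(0\le k\le m),\qquad L_p\ge2^{-p/2}n^{-m/2}.
\end{equation}
The $k$th cumulant $\kappa_k(z)$ of $z\cdot T$ is a homogeneous polynomial in $z$. We extend it, and the bilinear product $z\cdot x$, to complex vectors. Let $P_s(z)$ be the sum of the coefficients of $\varepsilon^0,\dots,\varepsilon^s$ in the power series of
\begin{equation}\label{genf}
\exp\Bigl(\sum_{k=1}^s\varepsilon^k\frac{\kappa_{k+2}(z)}{(k+2)!}\Bigr).
\end{equation}
The expansion $e_s$ is the signed measure with Laplace transform $P_s(z)e^{z\cdot z/2}$. Its density, also written $e_s$, is $P_s(-\nabla)$ applied to the standard normal density. Thus $e_0=\Phi$, and $e_1$ is determined by
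\[
P_1(z)=1+\frac{\kappa_3(z)}6,\qquad \kappa_3(z)=\frac n{(n-1)(n-2)}\sum_{i,j}(z\cdot\hat a_{ij})^3\quad(n\ge3).
\]
For a function $q$, a Borel set $B\ne\emptyset,\R^d$ and $y\in\R^d$ we write
\begin{gather*}
\Delta_y^mq(x)=\sum_{j=0}^m(-1)^{m-j}\binom mjq(x+jy),\qquad
\Delta_y^m\mu(B)=\sum_{j=0}^m(-1)^{m-j}\binom mj\mu(B+jy),\\
w(B)=1+\dist(0,\partial B).
\end{gather*}

We begin by identifying the error of the expansion, up to $O(L_p)$, for an arbitrary test function.

\begin{theorem}\label{thfun}
There are a constant $K_1$ and a law on $\R^d$ with finite moments of all orders, both depending only on $d$ and $s$, with the following property. If $\xi$ has this law and is independent of $T$, then for every $A$ and every measurable $q$ with $|q(x)|\le(1+|x|)^p$,
\[
\Bigl|Eq(T)-\int q\,de_s-(-1)^mE\,\Delta^m_{h\xi}q(T)\Bigr|\le K_1L_p .
\]
\end{theorem}

For indicator functions this yields the extension of (\ref{schthm}).

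\begin{theorem}\label{thsets}
Let $\mathcal C$ be a translation invariant class of Borel sets different from $\emptyset$ and $\R^d$, and let $0\le\beta\le p$. Put
\[
\mathcal E=\sup_{B\in\mathcal C}w(B)^\beta|\mu(B)-e_s(B)|,\qquad
\omega=\sup_{B\in\mathcal C}\ \sup_{|y|\le h}w(B)^\beta|\Delta_y^m\mu(B)|.
\]
There is a constant $K_2$, depending only on $d$ and $s$, such that for every $A$
\[
\mathcal E\le K_2(L_p+\omega)\qquad\text{and}\qquad\omega\le K_2(L_p+\mathcal E).
\]
\end{theorem}

\begin{rems}
(a) Take $d=s=1$, $\beta=0$ and the class of half-lines $(-\infty,x]$. Then (\ref{schcond}) gives $\omega\le2C_1L_4$. Schneller's $e_{1,A}$ uses $n^{-1}\sum\hat a_{ij}^3$ in place of the third cumulant, which changes the expansion by $O(L_3/n)=O(L_4)$. So (\ref{schthm}) is a special case, and the hypothesis on submatrices is not needed, as he expected in his Remark 2.11(b). With $\beta=4$ we obtain the weight $(1+|x|)^4$.

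(b) If $q$ and its derivatives of order $m$ are bounded by $(1+|x|)^p$, the difference term in Theorem \ref{thfun} is $O(L_p)$ by Lemma \ref{lemmom}(a). This extends Schneller's Theorem 2.1 on smooth functions.
\end{rems}

The next theorem makes no assumption on $A$.

\begin{theorem}\label{thquad}
Let $d\ge5$ and $Q(x)=x\cdot Sx+\ell\cdot x$, where $S$ is a symmetric invertible matrix, $\ell\in\R^d$, and $\|S\|,\|S^{-1}\|,|\ell|\le M$. There is a constant $K_3$, depending only on $d$ and $M$, such that for every $A$ and every $r\in\R$
\[
\bigl|P(Q(T)\le r)-e_1\{Q\le r\}\bigr|\le\frac{K_3L_4}{1+r^2}.
\]
\end{theorem}

\begin{rems}
(a) The density of $e_1-\Phi$ is odd. Hence $e_1$ may be replaced by $\Phi$ if $\ell=0$, and (\ref{chisq}) follows.

(b) Consider $k$ samples of sizes $n_1,\dots,n_k$ and arbitrary scores $b_1,\dots,b_n$, not all equal. Ties are allowed. If $\bar b_g$ is the mean score in sample $g$, the Kruskal--Wallis type statistic
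\[
(n-1)\sum_gn_g(\bar b_g-\bar b)^2\Big/\sum_j(b_j-\bar b)^2
\]
equals $|T|^2$ with $d=k-1$. Here $|\hat a_{ij}|^2=(n-1)(n_g^{-1}-n^{-1})(b_j-\bar b)^2/\sum_l(b_l-\bar b)^2$ for $i$ in sample $g$. So (\ref{chisq}) applies for $k\ge6$, and $L_4$ is at most $\sum_gn_g^{-1}$ times the kurtosis of the scores.

(c) Let $X^2$ be Pearson's statistic for independence in a $k\times k'$ table with fixed positive margins $n_g$ and $n'_l$. Then $(n-1)X^2/n=|T|^2$ with $d=(k-1)(k'-1)$, and $|\hat a_{ij}|^2\le n/(n_gn'_l)$ if $i$ is in row class $g$ and $j$ in column class $l$. For $d\ge5$ the error of the chi-square approximation at $r$ is therefore at most $K(d)(1+r^2)^{-1}\sum_{g,l}E_{gl}^{-1}$, where $E_{gl}=n_gn_l'/n$ are the expected cell counts.
\end{rems}

For general convex sets some smoothness is needed when $s\ge1$. We give explicit conditions for $a_{ij}=b_jg_i$, with regression vectors $g_i\in\R^d$ and real scores $b_j$. Let $\epsilon>0$ and consider
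\begin{gather}
\sum_i\bigl(u\cdot(g_i-\bar g)\bigr)^2\ge\epsilon n\ \text{ for all unit vectors }u,\qquad\sum_i|g_i-\bar g|^{2+\epsilon}\le n/\epsilon,\label{z1}\\
\sum_j(b_j-\bar b)^2\ge\epsilon n,\qquad\sum_j|b_j-\bar b|^{2+\epsilon}\le n/\epsilon,\label{z2}\\
\operatorname{Leb}\Bigl(\bigcup_j(b_j-\zeta,b_j+\zeta)\Bigr)\ge\epsilon n\zeta\ \text{ for some }\zeta\ge n^{-3/2}\log n.\label{z3}
\end{gather}
For $d=1$ these are, by H\"older's inequality, equivalent to van Zwet's conditions.

\begin{theorem}\label{thconv}
Let $B\ne\emptyset,\R^d$ be a convex Borel set.

\noindent{\rm(a)} For every $A$ we have $|\mu(B)-\Phi(B)|\le K_4L_3\,w(B)^{-3}$, where $K_4$ depends only on $d$.

\noindent{\rm(b)} If $a_{ij}=b_jg_i$ and (\ref{z1})--(\ref{z3}) hold, then
\begin{equation}\label{convb}
|\mu(B)-e_s(B)|\le K_5(L_p+n^{-\nu})\,w(B)^{-p}
\end{equation}
with $\nu=3/2$, where $K_5$ depends only on $d$, $s$ and $\epsilon$.

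\noindent{\rm(c)} Suppose that $a_{ij}=b_jg_i$, that (\ref{z1}) and (\ref{z2}) hold, and that $b_j=J(j/(n+1))$. If, for some $l\ge1$, the function $J$ has a continuous nonvanishing $l$th derivative on some open subinterval of $(0,1)$, then (\ref{convb}) holds with $\nu=l+1/2$ and a constant depending also on $J$ and $l$.
\end{theorem}

\begin{rems}
(a) For $d=1$, part (a) is Bolthausen's bound with the additional factor $(1+|x|)^{-3}$.

(b) For $d=1$ and $s=1,2$, part (b) and (\ref{lyap}) give the remainders $L_4(1+|x|)^{-4}$ and $L_5(1+|x|)^{-5}$, for the expansions formed with the exact cumulants. Schneller's Theorem 2.12 has $(\log n)^2L_4$ and $n^\epsilon L_5$. Part (c) applies with every $l$ to van der Waerden's scores.
\end{rems}

In the proofs we assume $a_{ij}=\hat a_{ij}$. The letters $c$ and $C$ stand for positive constants that may change from line to line and depend only on the parameters allowed in the theorem being proved. The Fourier transform of a measure $\sigma$ is $\hat\sigma(t)=\int e^{\ii t\cdot x}\sigma(dx)$.

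\section{Proof of the basic equation}\label{sec3}

Theorem 1.3 of \citet{Bar} states that a complex square matrix $W$ with $|w_{ij}-1|\le1/2$ for all $i,j$ has nonzero permanent. Call $W$ \emph{admissible} if $|w_{ij}-1|\le1/4$ for all $i,j$. Let $W^{ij}$ be $W$ without row $i$ and column $j$; the empty matrix has permanent one. For a complex $n\times n$ matrix $U$ put
\[
\|U\|_r=\Bigl(\frac1n\sum_{i,j}|u_{ij}|^r\Bigr)^{1/r},\qquad\|U\|_\infty=\max_{i,j}|u_{ij}|.
\]

\begin{lemma}\label{lemper}
Let $W$ be an admissible and $U$ an arbitrary complex $n\times n$ matrix. Then
\[
|\per W^{ij}|\le\frac{20}n|\per W|,\qquad
\Bigl|\frac{\per(W+U)}{\per W}-1\Bigr|\le\exp(20e\|U\|_1)-1.
\]
\end{lemma}

\begin{proof}
Adding numbers $\zeta_i$ with $|\zeta_i|\le1/4$ to column $j$ adds $\sum_i\zeta_i\per W^{ij}$ to the permanent. These sums fill a disc about the origin, and the new permanent never vanishes. Hence
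\[
\sum_i|\per W^{ij}|\le4|\per W|.
\]
Expansion along a column now shows that $|\per W'|\le5|\per W|$ if $W'$ is admissible and differs from $W$ in one column only. The same is true for rows. Up to the order of their rows, $W^{ij}$ and $W^{kj}$ differ in at most one row. So $|\per W^{ij}|\le5|\per W^{kj}|$, and averaging over $k$ gives the first inequality.

By iteration, deleting $k$ rows and $k$ columns leaves a permanent of modulus at most
\[
20^k\frac{(n-k)!}{n!}|\per W|\le(20e/n)^k|\per W|.
\]
Expand $\per(W+U)$ in the entries of $U$. The terms of degree $k$ contribute at most $(20e/n)^k|\per W|\,(\sum|u_{ij}|)^k/k!$. Summing over $k\ge1$ gives the second inequality.
\end{proof}

For $\|Z\|_\infty<1/5$ the matrix $(e^{z_{ij}})$ is admissible. On this polydisc we can therefore define the holomorphic function
\[
\Psi(Z)=\log\bigl(\per(e^{z_{ij}})/n!\bigr),\qquad\Psi(0)=0.
\]

\begin{lemma}\label{lemder}
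Let $\|Z\|_\infty\le1/10$, and let $r_1,\dots,r_k\in[1,\infty]$ satisfy $\sum_l1/r_l=1$. Then
\[
|D^k\Psi(Z)[U_1,\dots,U_k]|\le25(10k)^{k-1}\prod_l\|U_l\|_{r_l}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lemper}, $|\partial\Psi/\partial z_{ij}|\le25/n$ on the whole polydisc, so that $|D\Psi[U_1]|\le25\|U_1\|_1$ there. Suppose that $\|U_l\|_\infty=1$ for $l\ge2$, and apply Cauchy's estimate to $D\Psi(Z+\sum_{l\ge2}\zeta_lU_l)[U_1]$ on $|\zeta_l|\le1/(10k)$. This proves the claim for the exponents $(1,\infty,\dots,\infty)$, and by symmetry for their permutations. The remaining cases follow from the multilinear Riesz--Thorin theorem [\citet{BL}, Theorem 4.4.1].
\end{proof}

For $U=(z\cdot a_{ij})$ we have $D^k\Psi(0)[U,\dots,U]=\kappa_k(z)$. Consequently
\begin{equation}\label{cum}
|\kappa_k(z)|\le CL_k|z|^k\qquad(z\in\mathbb C^d,\ 2\le k\le p).
\end{equation}
Let $\Omega_b$ be the event that $|a_{i\pi(i)}|\le b$ for all $i$. The next lemma is the basic equation. Like (\ref{cum}), it does not use the normalization of the covariance matrix, so it also applies to scalar multiples of $(a_{ij})$, with $T$, $\kappa_k$ and $L_k$ scaled accordingly.

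\begin{lemma}\label{lembasic}
For all $z\in\mathbb C^d$ with $|\operatorname{Re}z|\le1$,
\[
E\bigl(e^{z\cdot T};\Omega_1\bigr)=\exp\Bigl(\sum_{k=2}^{p-1}\frac{\kappa_k(z)}{k!}\Bigr)\bigl(1+\eta(z)\bigr),\qquad
|\eta(z)|\le\exp\bigl(CL_p(1+|z|)^p\bigr)-1.
\]
\end{lemma}

\begin{proof}
Put $\lambda=10(1+|z|)$ and $\delta=\lambda^pL_p$. Call a position $(i,j)$ large if $\lambda|a_{ij}|>1$. There are at most $n\delta$ large positions. Write $U=(z\cdot a_{ij})=U'+U''$, where $U''$ consists of the entries at the large positions. Then
\[
\|U'\|_\infty\le1/10,\qquad\|U'\|_p^p\le\delta,\qquad\|U''\|_j^j\le\delta\quad(1\le j\le p).
\]
Taylor's formula and Lemma \ref{lemder} give
\[
\Psi(U')=\sum_{k=1}^{p-1}\frac1{k!}D^k\Psi(0)[U',\dots,U']+O(\delta).
\]
Replacing $U'$ by $U$ on the right adds terms with $j\ge1$ arguments equal to $U''$. By Lemma \ref{lemder} each is at most $C\|U'\|_\infty^{k-j}\|U''\|_j^j\le C\delta$. Since $\kappa_1=0$, we obtain
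\[
\Psi(U')=\sum_{k=2}^{p-1}\kappa_k(z)/k!+O(\delta).
\]
Finally, $n!\,E(e^{z\cdot T};\Omega_1)$ is the permanent of the matrix $(e^{z\cdot a_{ij}}1_{\{|a_{ij}|\le1\}})$. This matrix differs from the admissible matrix $(e^{u'_{ij}})$ only at the large positions, and there by at most $e+1$. The difference has $\|\cdot\|_1$-norm at most $4\delta$, so Lemma \ref{lemper} completes the proof.
\end{proof}

We also need a Rosenthal type inequality and a bound for the part removed by the truncation.

\begin{lemma}\label{lemmom}
{\rm(a)} $E(1+|T|)^p\le C(1+L_p)$.

\noindent{\rm(b)} If $L_p\le1$, then $E(e^{|T|/\sqrt d};\Omega_1)\le C$ and $E((1+|T|)^p;\Omega_1^c)\le CL_p$.
\end{lemma}

\begin{proof}
Let $b\ge1$ and $b^p\ge L_p$. By (\ref{lyap}), $L_k/b^k\le d$ for $2\le k\le p$. Apply (\ref{cum}) and Lemma \ref{lembasic} to $(a_{ij}/b)$, with $\pm z$ running through the coordinate vectors. This gives
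\begin{equation}\label{expmom}
E\bigl(e^{|T|/(b\sqrt d)};\Omega_b\bigr)\le C.
\end{equation}

Interchanging the values $\pi(i)$ and $j$ turns $\pi$ into a uniform permutation subject to $i\mapsto j$. The new statistic, minus $a_{ij}$, has length at most
\[
|T|+|a_{i\pi(i)}|+|a_{\pi^{-1}(j)j}|+|a_{\pi^{-1}(j)\pi(i)}|1_{\{\pi(i)\ne j\}}.
\]
Each of the last three terms has $p$th moment at most $L_p$. Hence
\begin{equation}\label{condmom}
E\bigl(|T-a_{ij}|^p\bigm|\pi(i)=j\bigr)\le C(E|T|^p+L_p).
\end{equation}
There are at most $nL_p/b^p\le n$ positions with $|a_{ij}|>b$, and each is used by $\pi$ with probability $1/n$. Summing over them, we get
\begin{equation}\label{tailmom}
E\bigl((1+|T|)^p;\Omega_b^c\bigr)\le C'L_p\bigl(1+b^{-p}E|T|^p\bigr),
\end{equation}
with $C'$ independent of $b$. For $b^p=(1+2C')(1+L_p)$, the bounds (\ref{expmom}) and (\ref{tailmom}) yield $E(1+|T|)^p\le C(1+L_p)+\frac12E|T|^p$, which proves (a). Taking $b=1$ then proves (b).
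\end{proof}

\section{Proofs of Theorems \ref{thfun} and \ref{thsets}}\label{sec4}

For a signed measure or a density $\sigma$ put
\[
\|\sigma\|_*=\int(1+|x|)^p\,|\sigma|(dx).
\]
This norm is submultiplicative under convolution. By (\ref{lyap}) and (\ref{cum}) the coefficients of $P_s$ are at most $C(1+L_p)$. Together with Lemma \ref{lemmom}(a) this gives
\begin{equation}\label{trivial}
\|\mu\|_*+\|e_s\|_*\le C(1+L_p),\qquad
\|\Delta_y^me_s\|_*\le C(1+L_p)|y|^m(1+|y|)^p.
\end{equation}
Let $\mu_0(B)=P(\{T\in B\}\cap\Omega_1)$. If $L_p\le1$, Lemma \ref{lemmom}(b) shows that
\begin{equation}\label{mu0}
\|\mu-\mu_0\|_*\le CL_p,\qquad\int(1+|x|)^k\mu_0(dx)\le C_k\quad\text{for every }k.
\end{equation}

\begin{lemma}\label{lemlow}
There is $c_0\in(0,1)$, depending only on $d$ and $s$, such that for $h\le c_0$, $|t|\le2c_0/h$ and every multi-index $\alpha$,
\[
|\partial^\alpha(\hat\mu_0-\hat e_s)(t)|\le C_\alpha L_p\,e^{-|t|^2/16}.
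\]
\end{lemma}

\begin{proof}
Let $|\operatorname{Re}z|\le1$ and $|z|\le3c_0/h$, and put $\zeta=1+|z|\le4c_0/h$. Denote the function (\ref{genf}) by $f(\varepsilon)$. On the disc $|\varepsilon|\le8c_0/(h\zeta)$, whose radius is at least 2, the exponent in (\ref{genf}) has modulus at most $C\zeta^2\sum_{k=1}^s(8c_0)^k$, by (\ref{lyap}) and (\ref{cum}). For small $c_0$ this is at most $\zeta^2/16$. Cauchy's estimates then give
\[
|f(1)|\le e^{\zeta^2/16},\qquad|f(1)-P_s(z)|\le C(h\zeta)^me^{\zeta^2/16}.
\]
Since $L_p\zeta^p=(h\zeta)^m\zeta^2$, the error in Lemma \ref{lembasic} satisfies $|\eta(z)|\le CL_p\zeta^pe^{\zeta^2/16}$ for small $c_0$. Also $\kappa_2(z)=z\cdot z$ and $|e^{z\cdot z/2}|\le e^{1-|z|^2/2}$. Therefore
\[
\Bigl|\int e^{z\cdot x}(\mu_0-e_s)(dx)\Bigr|\le CL_p\zeta^pe^{\zeta^2/8-|z|^2/2}\le CL_pe^{-|z|^2/8}.
\]
The integral on the left is an entire function of $z$. The lemma follows from Cauchy's estimates on the polydisc of radius $d^{-1/2}$ about $\ii t$.
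\end{proof}

We fix two even Schwartz functions $H$ and $\phi$. The first satisfies $\hat H(t)=1$ for $|t|\le c_0$ and $\hat H(t)=0$ for $|t|\ge2c_0$. The second is a probability density with $\phi(0)>0$ and $\hat\phi(t)=0$ for $|t|\ge c_0$; the normalized square of the Fourier transform of a suitable bump function will do. Let $\xi$ have density $\phi$, and write $H_\delta(x)=\delta^{-d}H(x/\delta)$ and $\phi_\delta(x)=\delta^{-d}\phi(x/\delta)$. For $h\le c_0$, Lemma \ref{lemlow} shows that
\begin{equation}\label{rho}
\text{every Schwartz seminorm of }\ \rho=(\mu_0-e_s)*H_h\ \text{ is }O(L_p).
\end{equation}
For $1\le j\le m$ we have $\phi_{jh}=H_h*\phi_{jh}$. So (\ref{mu0}) and (\ref{rho}) imply
\begin{equation}\label{smoothed}
\|(\mu-e_s)*\phi_{jh}\|_*=\|(\mu-\mu_0+\rho)*\phi_{jh}\|_*\le CL_p .
\end{equation}
If $h>c_0$, then $L_p\ge c$, and the left side is at most $CL_p$ by (\ref{trivial}). Thus this bound holds for every $A$.

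\begin{proof}[Proof of Theorem \ref{thfun}]
As in the proof of Jackson's theorem in approximation theory, we start from
\[
q(x)-(-1)^m\Delta_y^mq(x)=\sum_{j=1}^m(-1)^{j+1}\binom mjq(x+jy).
\]
Put $y=h\xi$, integrate with respect to $(\mu-e_s)(dx)$, and take expectations. The right side becomes $O(L_p)$ by (\ref{smoothed}). On the left side, (\ref{trivial}) gives
\[
\Bigl|E\int\Delta^m_{h\xi}q\,de_s\Bigr|\le E\|\Delta^m_{-h\xi}e_s\|_*\le C(1+L_p)h^m\le CL_p.
\]
The remaining terms are those in the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thsets}]
The function $q=w(B)^\beta(1_B-1_B(0))$ vanishes for $|x|<w(B)-1$, so $|q(x)|\le(1+|x|)^p$. In particular,
\begin{equation}\label{setnorm}
w(B)^p|\sigma(B)|\le\|\sigma\|_*\qquad\text{whenever }\sigma(\R^d)=0.
\end{equation}
Moreover $\int q\,d(\mu-e_s)=w(B)^\beta(\mu-e_s)(B)$ and $E\Delta_y^mq(T)=w(B)^\beta\Delta^m_{-y}\mu(B)$.

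Let $|y|\le Nh$ with an integer $N\ge1$. The operator $\Delta_y^m$ is a sum of $N^m$ translates of $\Delta^m_{y/N}$, by vectors of length at most $mN$. Since $w(B)\le(1+|x|)w(B+x)$, it follows that
\[
|E\Delta_y^mq(T)|\le N^m(1+mN)^p\,\omega.
\]
We use this with $y=h\xi$ and $N=\lfloor|\xi|\rfloor+1$. Theorem \ref{thfun} then gives the first inequality.

Conversely, for $|y|\le h$ we have $w(B)^\beta|\Delta_y^m(\mu-e_s)(B)|\le2^m(1+m)^p\mathcal E$, while $w(B)^\beta|\Delta_y^me_s(B)|\le CL_p$ by (\ref{trivial}) and (\ref{setnorm}).
\end{proof}

\section{Proof of Theorem \ref{thquad}}\label{sec5}

We first represent $T$ as a sum with random signs. A \emph{rectangle} is a quadruple $I=(i,i',j,j')$ of two row and two column indices. Put
\[
v(I)=\tfrac12(a_{ij}+a_{i'j'}-a_{ij'}-a_{i'j}).
\]
This vector vanishes if $i=i'$ or $j=j'$. As the row and column sums of $(a_{ij})$ are zero, summation over all $n^4$ rectangles gives
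\begin{equation}\label{vv}
n^{-3}\sum_I(u\cdot v(I))^2=\frac{n-1}n|u|^2\qquad(u\in\R^d).
\end{equation}
List the rows as $i_1,\dots,i_n$ and the columns as $j_1,\dots,j_n$, in independent uniform random orders. For $1\le k\le n/2$ let $I_k=(i_{2k-1},i_{2k},j_{2k-1},j_{2k})$ and $v_k=v(I_k)$, and let $\varepsilon_k$ be independent fair signs, independent of the two lists. Match the two rows of $I_k$ with its two columns, in the given order if $\varepsilon_k=1$ and crosswise otherwise. If $n$ is odd, also match $i_n$ with $j_n$. The resulting permutation is uniform, and we take it as $\pi$. Then $T-\sum_k\varepsilon_kv_k$ does not depend on the signs.

The following inequality is a variant of the permanent bounds of \citet{Roos19}. We give a direct proof.

\begin{lemma}\label{lempair}
Let $f$ be a function on rectangles with values in $[0,1]$ that vanishes if $i=i'$ or $j=j'$. With $\bar f=n^{-3}\sum_If(I)$,
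\[
E\prod_k(1-f(I_k))\le e^{-\bar f/16}.
\]
\end{lemma}

\begin{proof}
We use induction on $n$. With fewer than two rows there is nothing to prove. Let $Y$ be the part of $\bar f$ coming from the rectangles that share a row or a column with $I_1$. Then $0\le Y\le8$ and $EY\le8\bar f/n$, while $Ef(I_1)\ge\bar f/n$. Given $I_1$, the induction hypothesis bounds the expectation of the remaining factors by $e^{-(\bar f-Y)/16}$. Since $e^{Y/16}\le1+Y/8$, the whole expectation is at most
\[
e^{-\bar f/16}\,E\bigl(1-f(I_1)+Y/8\bigr)\le e^{-\bar f/16}.\qedhere
\]
\end{proof}

For the rest of this section $s=1$, $p=4$ and $L_4=h^2\le1$. Call a finite family of vectors $v_k$ \emph{$\gamma$-spread} if $|v_k|\le16h$ for all $k$ and
\[
\sum_{k:\,|u\cdot v_k|\ge\gamma|v_k|}|v_k|^2\ge\gamma\qquad\text{for every unit vector }u.
\]
Call a rectangle \emph{small} if its four entries have length at most $8h$. Give the indices $k$ independent uniform colours from $\{1,\dots,6\}$, independently of everything else. Let $\mathcal I_l$ be the set of $k$ of colour $l$ for which $I_k$ is small.

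\begin{lemma}\label{lemspread}
There is $\gamma>0$, depending only on $d$, such that the event $\mathcal S$ that all six families $(v_k)_{k\in\mathcal I_l}$ are $\gamma$-spread has probability at least $1-Ce^{-c/h^2}$.
\end{lemma}

\begin{proof}
If $I$ is not small, then $|v(I)|^2$ is at most $(16h^2)^{-1}$ times the sum of the fourth powers of the lengths of its four entries. For a unit vector $u$, such rectangles therefore contribute at most $1/4$ to (\ref{vv}). With $\gamma_0=(32d)^{-1/2}$, the rectangles with $|u\cdot v|<2\gamma_0|v|$ contribute at most $4\gamma_0^2d=1/8$. Define $f=|v|^2/(16h)^2$ on the small rectangles with $|u\cdot v|\ge2\gamma_0|v|$, and $f=0$ on all others. Then $0\le f\le1$ and $\bar f\ge(16h)^{-2}/8$. Averaging over the colours and using Lemma \ref{lempair}, we get
\[
E\exp\Bigl(-\sum_{k\in\mathcal I_l}f(I_k)\Bigr)\le E\prod_k\bigl(1-f(I_k)/12\bigr)\le e^{-2c_1/h^2}
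\]
with an absolute constant $c_1>0$. So $\sum_{k\in\mathcal I_l}f(I_k)\ge c_1/h^2$ outside an event of probability $e^{-c_1/h^2}$. Apply this to the six colours and to all $u$ in a fixed finite $\gamma_0$-net of the sphere. The lemma follows with $\gamma=\min\{\gamma_0,256c_1\}$.
\end{proof}

Define $R>0$ by $\pi R^2=\gamma/(128\,d\,h^2)$, and put
\begin{equation}\label{theta}
\vartheta(x)=\sum_{\bl\in\Z^d}e^{-\pi R^2|x-\bl|^2}=R^{-d}\sum_{\kk\in\Z^d}e^{-\pi|\kk|^2/R^2}e^{2\pi\ii\,\kk\cdot x}.
\end{equation}
The second equality is Poisson's summation formula. The next lemma compares an arbitrary spread family with lattices of mesh $h$.

\begin{lemma}\label{lemframe}
For every $\gamma$-spread family $(v_k)$ there is a probability vector $(\lambda_V)$ on finitely many $d\times d$ matrices $V$, with $\|V\|\le Ch$ and $\|V^{-1}\|\le C/h$, such that
\[
\prod_k|\cos(v_k\cdot y)|\le\prod_V\vartheta(V^\top y/\pi)^{\lambda_V}\qquad\text{for all }y\in\R^d.
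\]
\end{lemma}

\begin{proof}
Discard the zero vectors and put $N_k=\lfloor16h/|v_k|\rfloor$, so that $8h\le|N_kv_k|\le16h$. We choose the columns $V_1,\dots,V_d$ of a random matrix one after another. Given $V_1,\dots,V_{l-1}$, fix a unit vector $u$ orthogonal to them. Among the $k$ with $|u\cdot v_k|\ge\gamma|v_k|$ select one with probability proportional to $|v_k|^2$, and set $V_l=N_kv_k$. Let $(\lambda_V)$ be the law of this matrix.

The columns have length at most $16h$, and $|\det V|\ge(8\gamma h)^d$. This gives the bounds on $V$ and $V^{-1}$. At each step a given $k$ is selected with probability at most $|v_k|^2/\gamma$. Since $|\sin Nx|\le N|\sin x|$,
\[
\sum_V\lambda_V\sum_{l=1}^d\sin^2(V_l\cdot y)\le\frac d\gamma\sum_k|v_k|^2N_k^2\sin^2(v_k\cdot y)\le\frac{256\,dh^2}\gamma\sum_k\sin^2(v_k\cdot y).
\]
Now use $|\cos x|\le\exp(-\frac12\sin^2x)$ and $|\sin x|\ge2\dist(x/\pi,\Z)$. We find
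\[
\prod_k|\cos(v_k\cdot y)|\le\exp\Bigl(-\pi R^2\sum_V\lambda_V\dist(V^\top y/\pi,\Z^d)^2\Bigr),
\]
and the first series in (\ref{theta}) finishes the proof.
\end{proof}

We now recall some geometry of numbers. For a lattice $\Lambda\subset\R^{2d}$ of covolume one, let $\alpha(\Lambda)$ be the largest reciprocal covolume of a nonzero sublattice, each covolume being taken in the span of the sublattice. Let $M_1,\dots,M_{2d}$ be the successive minima of $\Lambda$. By Minkowski's theory, $\alpha(\Lambda)$ and the number of points of $\Lambda$ in the unit ball are both comparable to $\prod_l\max\{1,M_l^{-1}\}$. Consequently
\begin{equation}\label{mink}
\sum_{x\in\Lambda}e^{-c|x|^2}\le C\alpha(\Lambda),\qquad\text{and}\qquad\alpha(\Lambda)\le C\ \text{ if }M_1\ge c.
\end{equation}
Let $\mathrm{SL}_2(\R)$ act on $\R^d\times\R^d$ by $2\times2$ block matrices with scalar blocks, and put
\[
\mathsf D_a=\begin{pmatrix}a&0\\0&a^{-1}\end{pmatrix},\qquad
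\mathsf U_t=\begin{pmatrix}1&-t\\0&1\end{pmatrix},\qquad
\mathsf K_\theta=\begin{pmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{pmatrix}.
\]
We use without proof the following theorem of G\"otze and Margulis on averages over orbits of $\mathrm{SO}(2)$. It is proved in \citet{BGHM} and is also the main tool of \citet{GZ}.

\begin{proposition}\label{propGM}
Let $\beta d>2$. For every lattice $\Lambda\subset\R^{2d}$ of covolume one and every $\mathsf G\in\mathrm{SL}_2(\R)$,
\[
\int_0^{2\pi}\alpha(\mathsf G\mathsf K_\theta\Lambda)^\beta\,d\theta\le C(\beta,d)\,\|\mathsf G\|^{\beta d-2}\alpha(\Lambda)^\beta.
\]
\end{proposition}

The way in which we apply it, including the subdivision at the points $1/j$, is taken from \citet{GZ}.

\begin{lemma}\label{lemtheta}
Let $d\ge5$ and $R\ge1$, and let $B$ be a $d\times d$ matrix with $\|B\|,\|B^{-1}\|\le C$. Put
\[
\Theta_B(\tau)=R^{-d}\sum_{\kk,\bl\in\Z^d}\exp\bigl(-\pi|\kk|^2/R^2-\pi|R\,\bl-\tau B\kk/R|^2\bigr).
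\]
Then for $0<\tau_0\le R$,
\[
\int_{\tau_0}^{R^2}\Theta_B(\tau)^{1/2}\,\frac{d\tau}\tau\le C\bigl(\tau_0^{-d/2}+R^{-2}\bigr).
\]
\end{lemma}

\begin{proof}
For $\tau\le R$ we have $|\bl|\le|R\,\bl-\tau B\kk/R|+C|\kk|/R$. Hence
\[
\Theta_B(\tau)\le R^{-d}\sum_{\bl}e^{-c|\bl|^2}\sum_{\kk}e^{-|R\bl-\tau B\kk/R|^2}\le CR^{-d}(R/\tau)^d=C\tau^{-d}.
\]
The interval $[\tau_0,R]$ thus contributes at most $C\tau_0^{-d/2}$.

On the remaining interval put $t=\tau/R^2\in[1/R,1]$. Let $\Lambda$ be the scalar multiple of $\Z^d\times B\Z^d$ that has covolume one; the scalar lies between $c$ and $C$. By (\ref{mink}),
\[
\Theta_B(\tau)\le CR^{-d}\alpha(\mathsf D_R\mathsf U_t\Lambda).
\]
We cover $[1/R,1)$ by the intervals $t=1/j+x/j^2$, $0\le x\le2$, with integers $2\le j\le R+1$. On the $j$th interval $dt/t\le dx/j$ and
\[
\mathsf D_R\mathsf U_t\Lambda=\mathsf D_{R/j}\mathsf U_x\Lambda_j,\qquad\Lambda_j=\mathsf D_j\mathsf U_{1/j}\Lambda.
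\]
Up to the scalar, $\Lambda_j$ consists of the vectors $(j\bl-B\kk,B\kk/j)$. If $\bl=0$ and $\kk\ne0$, the first component has length at least $c$. If $\bl\ne0$, then $|B\kk|\ge j/2$ or $|j\bl-B\kk|\ge j/2$. So $\alpha(\Lambda_j)\le C$ by (\ref{mink}).

For $x=\tan\theta\in[0,2]$ and $a\ge1/2$,
\[
\mathsf D_a\mathsf U_x=\begin{pmatrix}1/\cos\theta&0\\-a^{-2}\sin\theta&\cos\theta\end{pmatrix}\mathsf D_a\mathsf K_\theta.
\]
The first matrix on the right and its inverse are bounded, so it changes $\alpha$ by a bounded factor only. Proposition \ref{propGM} with $\beta=1/2$ gives $\int_0^2\alpha(\mathsf D_a\mathsf U_x\Lambda_j)^{1/2}dx\le Ca^{d/2-2}$. Therefore $[R,R^2]$ contributes at most
\[
CR^{-d/2}\sum_jj^{-1}(R/j)^{d/2-2}=CR^{-2}\sum_jj^{1-d/2}\le CR^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thquad}]
Put $G=1+Q^2$, so that $G(x)\le C(1+|x|)^4$. Let $\mathcal T_r=\{Q>r\}$ for $r\ge0$ and $\mathcal T_r=\{Q\le r\}$ for $r<0$. As $\mu$ and $e_1$ have the same total mass, we have to estimate $(\mu-e_1)(\mathcal T_r)$. On $\mathcal T_r$ we have $G\ge1+r^2$, so
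\begin{equation}\label{tailset}
(1+r^2)|\sigma(\mathcal T_r)|\le C\|\sigma\|_*
\end{equation}
for every signed measure $\sigma$. In view of (\ref{trivial}) we may thus assume that $h$ is smaller than any given positive constant.

By Lemma \ref{lemlow} at $t=0$, $\int G\,d(\mu_0-e_1)=O(h^2)$. Choose $\theta=O(h^2)$ such that $\tilde e=e_1+\theta\Phi$ satisfies $\int G\,d\tilde e=\int G\,d\mu_0$. By (\ref{mu0}) and (\ref{tailset}), we may replace $\mu$ by $\mu_0$ and $e_1$ by $\tilde e$. Define
\[
F_0(r)=\int_{\{Q\le r\}}G\,d\mu_0,\qquad F_1(r)=\int_{\{Q\le r\}}G\,d\tilde e.
\]
Then $(\mu_0-\tilde e)(\mathcal T_r)$ is the integral of $(1+y^2)^{-1}$ with respect to $F_0-F_1$ over a half-line on which this function is monotone. Integration by parts bounds it by $2(1+r^2)^{-1}\sup|F_0-F_1|$. It remains to show that $\sup|F_0-F_1|\le Ch^2$.

For a Schwartz function $f$, Parseval's identity and Fresnel's integral give
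\begin{equation}\label{fresnel}
\Bigl|\int e^{\ii\tau Q}f\,dx\Bigr|\le C(1+|\tau|)^{-d/2}\Bigl(\int|f|+\int|\hat f|\Bigr).
\end{equation}
Let $\hat F_0$ and $\hat F_1$ be the Fourier--Stieltjes transforms. By (\ref{fresnel}), $|\hat F_1(\tau)|\le C(1+|\tau|)^{-d/2}$, so $F_1$ has a derivative bounded by $C$. The function $F_0$ is nondecreasing and has the same limits at $\pm\infty$ as $F_1$. Esseen's smoothing inequality [\citet{Pet}, Chapter V] yields
\begin{equation}\label{esseen}
\sup|F_0-F_1|\le C\int_0^{R^2}|\hat F_0(\tau)-\hat F_1(\tau)|\frac{d\tau}\tau+CR^{-2}.
\end{equation}
Recall that $R$ is a constant multiple of $1/h$. We split the integral at $\tau_0=h^{-4/5}\le R$, and note that $\tau_0^{-d/2}\le h^2$.

\medskip\noindent\emph{The range $\tau\le\tau_0$.} Let $q=Ge^{\ii\tau Q}$ or $q=GQe^{\ii\tau Q}$. With $\rho$ as in (\ref{rho}),
\[
\int q\,d(\mu_0-\tilde e)=\int q\,d(\rho-\theta\Phi)+\int(q-q*H_h)\,d(\mu_0-e_1).
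\]
The first term is at most $Ch^2(1+\tau)^{-d/2}$ in modulus, by (\ref{rho}) and (\ref{fresnel}). The kernel $H$ has integral one, and all its moments of positive order vanish. The derivatives of $q$ of order 15 are bounded by $C(1+\tau)^{15}(1+|x|)^{21}$. Taylor's formula therefore gives
\[
|q-q*H_h|(x)\le C\bigl(h(1+\tau_0)\bigr)^{15}(1+|x|)^{21}\le Ch^3(1+|x|)^{21},
\]
and the second term is $O(h^3)$ by (\ref{mu0}). We have shown that $\hat F_0-\hat F_1$ and its derivative are both bounded by $Ch^2(1+\tau)^{-d/2}+Ch^3$ on $[0,\tau_0]$. Since $\hat F_0(0)=\hat F_1(0)$, this range contributes $O(h^2)$ to (\ref{esseen}).

\medskip\noindent\emph{The range $\tau_0\le\tau\le R^2$.} Here $\hat F_1$ contributes $O(\tau_0^{-d/2})=O(h^2)$. It remains to consider
\[
\hat F_0(\tau)=E\bigl(G(T)e^{\ii\tau Q(T)};\Omega_1\bigr).
\]
By Lemma \ref{lemspread}, (\ref{mu0}) and the Cauchy--Schwarz inequality, the part of this expectation outside $\mathcal S$ is $O(e^{-c/h^2})$. Its contribution is $O(h^2)$.

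Let $\mathcal F$ be generated by the two lists, the colours and the signs of the rectangles that are not small. Then $\mathcal S\in\mathcal F$, and $\Omega_1\in\mathcal F$ because $8h\le1$. We have
\[
T=X_0+X_1+\dots+X_6,\qquad X_0=E(T\mid\mathcal F),\qquad X_l=\sum_{k\in\mathcal I_l}\varepsilon_kv_k .
\]
Given $\mathcal F$, the vectors $X_1,\dots,X_6$ are independent and centred. Jensen's inequality and Lemma \ref{lemmom}(a) show that $E|X_l|^4\le16E|T|^4\le C$ for $0\le l\le6$.

The polynomial $G$ has degree four. Thus $G(T)$ is a sum of boundedly many monomials in the coordinates of $X_0,\dots,X_6$, with bounded coefficients, and each monomial omits at least two of $X_1,\dots,X_6$. Consider one monomial $Z$, and suppose that it omits $X_1$ and $X_2$. Let $E'$ denote expectation given $\mathcal F$ and $X_3,\dots,X_6$. Since $E|Z|\le C$, it suffices by Fubini's theorem to prove that
\begin{equation}\label{goal}
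\int_{\tau_0}^{R^2}\bigl|E'e^{\ii\tau Q(T)}\bigr|\frac{d\tau}\tau\le Ch^2\qquad\text{on }\mathcal S.
\end{equation}

Under $E'$, $Q(T)$ is the sum of $2X_1\cdot SX_2$, a function of $X_1$ and a function of $X_2$. We symmetrize as in \citet{Got}. Let $Y$ be the difference of two independent copies of $X_2$. The Cauchy--Schwarz inequality with respect to $X_1$ gives the first of the inequalities
\[
\bigl|E'e^{\ii\tau Q(T)}\bigr|^2\le E'\prod_{k\in\mathcal I_1}|\cos(2\tau v_k\cdot SY)|\le\prod_V\bigl(E'\vartheta(2\tau V^\top SY/\pi)\bigr)^{\lambda_V}.
\]
The second follows from Lemma \ref{lemframe} and H\"older's inequality. By the second series in (\ref{theta}),
\[
E'\vartheta(2\tau V^\top SY/\pi)=R^{-d}\sum_{\kk}e^{-\pi|\kk|^2/R^2}\prod_{k\in\mathcal I_2}\cos^2(4\tau v_k\cdot SV\kk).
\]
Apply Lemma \ref{lemframe} to the family $(v_k)_{k\in\mathcal I_2}$, obtaining matrices $W$ and weights $\lambda'_W$. Use $\cos^2\le|\cos|$ and H\"older's inequality for the sum over $\kk$. The last expression is then at most
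\[
\prod_W\Theta_{B(V,W)}(\tau)^{\lambda'_W},\qquad B(V,W)=\frac{4R^2}\pi W^\top SV.
\]
The matrices $B(V,W)$ and their inverses are bounded by $C$, and neither they nor the weights depend on $\tau$. By the inequality between the geometric and arithmetic means,
\[
\bigl|E'e^{\ii\tau Q(T)}\bigr|\le\sum_{V,W}\lambda_V\lambda'_W\,\Theta_{B(V,W)}(\tau)^{1/2}.
\]
Lemma \ref{lemtheta} now gives (\ref{goal}), and the theorem is proved.
\end{proof}

\section{Proof of Theorem \ref{thconv}}\label{sec6}

The order $s$ is again arbitrary. If $L_p\ge c$, all three assertions follow from (\ref{trivial}) and (\ref{setnorm}). So we assume $h\le c_0$ and, by (\ref{lyap}), that $n$ is large. We first show how the smoothing can be removed.

\begin{lemma}\label{lemconv}
Let $0<\delta\le1$ and $\eta=\|(\mu-e_s)*\phi_\delta\|_*$. Then for every convex Borel set $B\ne\emptyset,\R^d$,
\[
w(B)^p|\mu(B)-e_s(B)|\le C(\eta+\delta).
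\]
\end{lemma}

\begin{proof}
Let $B_t=\{x:\dist(x,\partial B)\le t\}$. For convex $B$ we have $\int_{B_t}e^{-|x|^2/4}dx\le Ct$ [\citet{BR}, Corollary 3.2]. On $B_t$ we also have $w(B)\le(1+t)(1+|x|)$. Therefore
\[
w(B)^p|e_s|(B_t)\le Ct(1+t)^p.
\]
Next,
\[
P(|\xi|\le1)\,\mu(B_t)\le(\mu*\phi_\delta)(B_{t+\delta})\le|(\mu-e_s)*\phi_\delta|(B_{t+\delta})+E|e_s|(B_{t+\delta+\delta|\xi|}),
\]
so that $w(B)^p\mu(B_t)\le C(1+t)^p(\eta+t+\delta)$. If a shift by $y$ moves a point into or out of $B$, that point lies in $B_{|y|}$. Hence
\[
|(\mu-e_s)(B)|\le|((\mu-e_s)*\phi_\delta)(B)|+E(\mu+|e_s|)(B_{\delta|\xi|}).
\]
The first term is estimated by (\ref{setnorm}), and the second by the two bounds just obtained.
\end{proof}

For $s=0$ and $\delta=h=L_3$, this lemma and (\ref{smoothed}) prove part (a). For the other parts put
\[
N(t)=n^{-3}\sum_I\sin^2(t\cdot v(I)).
\]
Given the two lists of Section \ref{sec5}, the expectation of $e^{\ii t\cdot T}1_{\Omega_1}$ factorizes over the rectangles. The factor belonging to $I_k$ has modulus $|\cos(t\cdot v_k)|$ if all four entries have length at most one, and at most $1/2$ otherwise. In both cases the modulus is at most $1-\frac12\sin^2(t\cdot v_k)$. By Lemma \ref{lempair},
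\begin{equation}\label{cfbound}
|\hat\mu_0(t)|\le e^{-N(t)/32}.
\end{equation}
In case (b), the next lemma corresponds to the estimate of \citet{vZ}.

\begin{lemma}\label{lemzwet}
Under the assumptions of Theorem \ref{thconv}{\rm(b)} or {\rm(c)}, there is $c_2>0$ such that
\[
N(t)\ge c\min\{|t|^2,(\log n)^2\}\qquad\text{for }|t|\le c_2n^\nu.
\]
\end{lemma}

\begin{proof}
The eigenvalues of $\Sigma_A$ lie between $cn$ and $Cn$. Thus $\hat a_{ij}=n^{-1/2}(b_j-\bar b)\tilde g_i$, where the $\tilde g_i$ satisfy (\ref{z1}) with other constants. Consequently
\[
N(t)=n^{-2}\sum_{i,i'}U\Bigl(\frac{|t\cdot(\tilde g_i-\tilde g_{i'})|}{2\sqrt n}\Bigr),\qquad
U(y)=\frac1n\sum_{j,j'}\sin^2\bigl(y(b_j-b_{j'})\bigr).
\]
If a random variable has second moment at least $c$ and a bounded moment of order $2+\epsilon$, its modulus lies between two positive constants with probability bounded away from zero. So $c|t|\le|t\cdot(\tilde g_i-\tilde g_{i'})|\le C|t|$ for at least $cn^2$ pairs $(i,i')$. It is therefore enough to find $\eta>0$ such that
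\[
U(y)\ge c\min\{ny^2,(\log n)^2\}\qquad\text{for }0\le y\le\eta n^{\nu-1/2}.
\]
By the same moment argument, $c\le|b_j-b_{j'}|\le C$ for at least $cn^2$ pairs. This gives $U(y)\ge cny^2$ up to some constant $y_0>0$. From now on let $y\ge y_0$.

In case (b), (\ref{z3}) shows that a maximal $\zeta$-separated set of scores has at least $\epsilon n/4$ elements. By (\ref{z2}), at least $\epsilon n/8$ of these lie in an interval of length $C$. Put $\zeta_0=n^{-3/2}\log n$ and fix $j'$. Those of the selected scores for which $\dist(y(b_j-b_{j'}),\pi\Z)\le\eta n\zeta_0$ lie in at most $Cy$ intervals of length $2\eta n\zeta_0/y$. Their number is at most $Cy(2\eta n/y+1)\le3C\eta n$, and this is at most $\epsilon n/16$ for small $\eta$. The other selected scores give $U(y)\ge cn(n\zeta_0)^2=c(\log n)^2$.

In case (c), take an interval on which $c\le|J^{(l)}|\le C$, and put $k=\lfloor n(\eta/y)^{1/l}\rfloor\ge1$. If $\eta$ is small, then for at least $cn$ indices $j$ the points $(j+rk)/(n+1)$, $0\le r\le l$, all lie in this interval. For these $j$ the mean value theorem for differences gives
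\[
c\eta\le y\Bigl|\sum_{r=0}^l(-1)^r\binom lrb_{j+rk}\Bigr|\le C\eta\le1.
\]
The coefficients are integers with sum zero, and $|\sin|$ is subadditive. Hence, for every $j'$,
\[
\sum_{r=0}^l\binom lr\bigl|\sin\bigl(y(b_{j+rk}-b_{j'})\bigr)\bigr|\ge c.
\]
Squaring and summing over $j$ and $j'$, we obtain $U(y)\ge cn$.
\end{proof}

To finish the proof of (b) and (c), take $\delta=c_0/(c_2n^\nu)$ and write
\[
(\mu-e_s)*\phi_\delta=(\mu-\mu_0+\rho)*\phi_\delta+f,\qquad f=(\mu_0-e_s-\rho)*\phi_\delta.
\]
The first term has norm $O(L_p)$ by (\ref{mu0}) and (\ref{rho}). The transform
\[
\hat f(t)=(\hat\mu_0-\hat e_s)(t)\,(1-\hat H(ht))\,\hat\phi(\delta t)
\]
vanishes unless $c_0/h\le|t|\le c_2n^\nu$. By (\ref{cfbound}), Lemma \ref{lemzwet} and Fourier inversion,
\[
\sup|f|\le C\bigl(e^{-c/h^2}+n^{d\nu}e^{-c(\log n)^2}\bigr)\le CL_p^{\,p+d+1},
\]
where the last step uses (\ref{lyap}). Moreover $\int(1+|x|)^{p+1}|f|\,dx\le C$ by (\ref{mu0}) and (\ref{rho}). Splitting the integral that defines $\|f\|_*$ at $|x|=1/L_p$, we get $\|f\|_*\le CL_p$. Lemma \ref{lemconv} now gives (\ref{convb}).\qed

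\section{Some remarks on the sharpness of Theorem \ref{thquad}}\label{sec7}

Let $n=2N(2d+1)$ and $a_{ij}=b_jg_i$, where half of the scores $b_j$ are 0 and half are 1. Let $g_i$ run through the zero vector, the coordinate vectors and their negatives, each taken $2N$ times. The statistic $X=\sum_ib_{\pi(i)}g_i$ has values in $\Z^d$, mean zero, and covariance matrix $nN/(n-1)$ times the identity. So $|T|^2$ is a constant multiple of $|X|^2$, and $L_4$ is of exact order $1/N$.

\medskip\noindent1. \emph{The rate.} The integer $|X|^2$ has mean $O(N)$, so it has an atom of mass at least $c/N$. No continuous function can approximate the distribution function of $|T|^2$ with an error $o(L_4)$.

\medskip\noindent2. \emph{The dimension.} Let $N+y_l$ be the number of ones assigned to the $l$th of the $2d+1$ groups of rows. An integer vector $(y_l)$ with sum zero and $|y_l|\le3d\sqrt N$ has probability
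\[
\prod_l\binom{2N}{N+y_l}\Big/\binom n{n/2}\ge cN^{-d}
\]
for large $N$, by Stirling's formula. Each $x\in\Z^d$ with $|x|^2=N$ arises from at least $N^{d/2}$ such vectors, since the $y_l$ of the $d$ negative groups can be chosen freely in $[0,\sqrt N]$. Thus
\[
P(|X|^2=N)\ge c\,r_d(N)N^{-d/2},
\]
where $r_d(N)$ counts the representations of $N$ as a sum of $d$ squares. A uniform bound $O(L_4)$ in (\ref{chisq}) would imply $r_d(N)=O(N^{d/2-1})$. For $d=1$ this fails along the squares. For $d=4$ it contradicts Jacobi's formula $r_4(N)=8N\sum_{k\mid N}k^{-1}$ for odd $N$. For $d=2$ or $3$ it would imply the same bound for $d=4$, because $r_{d+1}(N)=\sum_{|k|\le\sqrt N}r_d(N-k^2)$. Hence (\ref{chisq}) holds for all matrices if and only if $d\ge5$.

\medskip\noindent3. \emph{The weight.} In the standardized matrix of this example, add a vector of length $n^{1/4}$ to the entry $(1,1)$ and standardize again. The covariance matrix changes by $O(n^{-1/2})$. The new matrix has $|\hat a_{11}|\sim n^{1/4}$ and $L_4=O(1)$. By (\ref{condmom}) and Lemma \ref{lemmom}(a), with $r=\sqrt n/4$ and $n$ large,
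\[
P(|T|^2>r)\ge\tfrac12P(\pi(1)=1)=\frac1{32r^2}.
\]
The chi-square tail at $r$ is exponentially small. So $1+r^2$ in (\ref{chisq}) cannot be replaced by a function of larger order.

\end{document}
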